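\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{example}{Example}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Vote Delegation with Herding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study vote delegation when delegators cannot see the preferences of voters but can see how many votes each voter holds. Voters start with one vote each and have i.i.d.\ preferences over two alternatives. Each delegator in turn picks a voter with probability proportional to a function $\varphi$ of that voter's current weight. We prove that for \emph{every} nondecreasing $\varphi$, the ex-ante majority is at most as likely to win as under uniform delegation. The inequality is reversed if $\varphi$ is nonincreasing and either is convex or has a single step. Both comparisons hold for all numbers of voters and delegators. The second proves the conjecture of Gersbach, Mamageishvili and Schneider that a cap on delegation never hurts the ex-ante majority. The first shows that a cycle-free form of transitive delegation is strictly worse for it than one-step delegation, once there are three voters and two delegators. We also prove that if delegators draw their proxies independently from a common distribution unrelated to preferences, then the uniform distribution is best for the ex-ante majority.
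\end{abstract}

\onehalfspacing

\section{Introduction}

\subsection{Motivation and Results}

\citet{GMS} study a binary election in which some individuals hand their votes to voters whose preferences they do not know. They argue that such delegators cannot tell voters apart, so that each delegated vote goes to a uniformly random voter. They call this \emph{free delegation} and show that, relative to abstention, it helps the ex-ante minority.

On a public ledger, however, voters differ in one visible respect even if nothing else is known about them: the number of votes they have already collected. In this model that number says nothing about preferences, but delegators may still react to it. We ask who gains when they do. Can following the crowd ever help the majority?

We describe the reaction by an \emph{attachment rule} $\varphi$. A voter who holds $w$ votes receives the next one with probability proportional to $\varphi(w)$. This puts the three procedures discussed by \citet{GMS} on one scale. Free delegation is the constant rule. Delegation with a cap is a rule that drops from one to zero. Transitive delegation, in its simplest cycle-free form, turns out to be the rule $\varphi(w)=w$.

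By symmetry, each party receives the same expected share of the delegated votes under all these rules, so expectations do not answer the question. It is tempting to argue that herding makes weights less equal and that less equal weights are worse for the majority. The second step is false (Example~\ref{ex:unequal}). There is even a procedure that never prefers a lighter voter to a heavier one and is strictly \emph{better} for the majority than free delegation (Example~\ref{ex:leader}). Nevertheless, we obtain three exact comparisons.

First, every nondecreasing attachment rule is weakly worse for the majority than free delegation (Theorem~\ref{thm:herd}). We assume nothing about the growth or shape of the rule. The inequality holds for any number of delegators and for each realization of the two party sizes.

Second, a nonincreasing rule is weakly better for the majority than free delegation, provided that it is convex or has a single step (Theorem~\ref{thm:avoid}). For the power rules $\varphi(w)=w^\gamma$, the sign of $\gamma$ therefore decides who gains. The single-step case proves Conjecture~1 of \citet{GMS} on capped delegation. We do not settle the case of an arbitrary nonincreasing rule.

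Third, delegators may be drawn to voters by fixed attributes, such as a position in a list. If they choose independently from a common distribution that is unrelated to preferences, then the uniform distribution is best for the majority (Theorem~\ref{thm:prom}).

The proofs treat the election as a race between the parties for delegated votes. The first result rests on two observations. Under herding, a party with more members is faster, but by less than the ratio of the party sizes. Moreover, the time a party needs is distributed as its time under free delegation multiplied by an independent random factor. Together these bound the race by a free race with symmetric noise, and such noise can only help the smaller party.

\subsection{Application to Information Aggregation}

Suppose that one alternative is correct and that each voter independently votes for it with probability $p>\frac12$. The winning probability of the ex-ante majority is then the accuracy of the decision.

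Take three voters and two delegators. A lone dissenter prevails exactly when she receives both delegated votes. With $\varphi(1)=1$, this has probability
\[
\frac13\cdot\frac{\varphi(2)}{\varphi(2)+2}.
\]
The value is $0$ with a cap of two votes, $1/9$ under free delegation and $1/6$ for $\varphi(w)=w$. A lone dissenter is more often wrong than right, so accuracy falls in this order.

Theorem~\ref{thm:herd} has the following consequence for electorates of any size. If uninformed delegators choose uniformly when vote counts are hidden, and follow some nondecreasing attachment rule when counts are shown, then hiding the counts weakly raises accuracy. The designer need not know the rule, the competence $p$, or the number of participants.

\section{Related Literature}

Our model extends that of \citet{GMS}. They compare free and capped delegation with conventional voting, and leave the comparison between the two as a conjecture. \citet{GSS} allow unequal initial weights but keep the uniform choice of proxies. They show that equal weights are best for the majority and that a dominant voter is worst, and they examine intermediate cases numerically. The optimality of equal weights for equally competent voters goes back to \citet{NP}. These results compare a procedure with an extreme case, and they hold for each realized weight vector. Our benchmark, free delegation, is itself random and lies between the extremes.

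Preferential attachment appears in the study of liquid democracy by \citet{Golz}, who bound the largest weight in large electorates. \citet{Berinsky} give asymptotic conditions under which random delegation does no harm. \citet{LP} propose sealing delegations while they are formed in order to prevent herding, and evaluate the effect by simulation. Theorem~\ref{thm:herd} gives an exact argument for sealing when delegators are uninformed.

The closest exact comparison that we know is due to \citet{BA}. In a fully mixed voter model with zealots, they compare the probability of a correct majority with a binomial benchmark. The stationary law of that model is beta-binomial. In our terms, their comparison concerns an affine rule and a race in which both parties need the same number of votes. Their argument uses the concavity of the binomial majority function above $\frac12$, as does our proof of Theorem~\ref{thm:prom}. With a cap of two votes, our problem reduces to the classical comparison of hypergeometric and binomial tails \citep{Uhlmann}.

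Our process is a balls-in-bins process with feedback. That literature mainly concerns long-run behavior, see \citet{DFM} and \citet{GG}. \citet{Jiang} give stochastic comparisons for ties between two bins. \citet{Ball} shows that monotone birth rates determine whether a birth process has larger or smaller variance than a Poisson variable with the same mean. A comparison of variances does not order winning probabilities.

We use several classical tools: the embedding of urns in birth processes \citep{AK,Davis}, the path-switching argument of \citet{KM}, the monotonicity argument of \citet{Efron} for log-concave variables, and the representation of a weighted sum of exponentials as a gamma mixture \citep[see][]{Yu}. Lemma~\ref{lem:speed} is in the spirit of the temporal stochastic convexity of \citet{SS}.

\section{Model}

A polity chooses between alternatives $A$ and $B$. There are $n$ voters with probability $F(n)$. Each voter independently favors $A$ with probability $p\in(\frac12,1)$ and $B$ otherwise, so $A$ is the ex-ante majority. We write $k$ and $l$ for the numbers of $A$-voters and $B$-voters. We call $F$ \emph{nondegenerate} if $F(n)>0$ for some $n\ge3$.

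The \emph{weight} $w_i$ of voter $i$ is the number of votes she holds. Initially $w_i=1$. An \emph{attachment rule} is a function $\varphi:\{1,2,\dots\}\to[0,\infty)$, normalized so that $\varphi(1)=1$. There are $m\ge1$ delegators with one vote each, who act one after another. Each gives her vote to voter $i$ with probability
\[
\frac{\varphi(w_i)}{\varphi(w_1)+\dots+\varphi(w_n)},
\]
evaluated at the current weights. If the denominator is zero, the vote is discarded. At the end, the alternative whose supporters have the larger total weight wins. A fair coin breaks ties.

Let $G_\varphi(k,l,m)$ be the probability that $A$ wins given the party sizes. The ex-ante probability that $A$ wins is
\[
P_\varphi(p,m)=\sum_{n=0}^\infty F(n)\sum_{k+l=n}\binom nk p^k(1-p)^l\,G_\varphi(k,l,m).
\]
Three procedures serve as reference points.
\begin{itemize}
\item Conventional voting: the delegators abstain. We write $P(p)$ for the probability that $A$ wins.
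\item Free delegation: $\varphi\equiv1$. We drop the subscript and write $G(k,l,m)$ and $P(p,m)$.
\item Capped delegation with an integer cap $c\ge2$: $\varphi(w)=1$ for $w<c$ and $\varphi(w)=0$ for $w\ge c$. This is Algorithm~1 of \citet{GMS}. We write $P_c(p,m)$.
\end{itemize}

By symmetry, $G_\varphi(k,l,m)+G_\varphi(l,k,m)=1$. Pairing $(k,l)$ with $(l,k)$, as \citet{GMS} do, gives
\begin{equation}\label{eq:pair}
\begin{split}
P_\varphi(p,m)-P(p,m)=\sum_{k>l\ge0}&F(k+l)\binom{k+l}{k}\Big[p^k(1-p)^l-p^l(1-p)^k\Big]\\
&\times\big(G_\varphi(k,l,m)-G(k,l,m)\big).
\end{split}
\end{equation}
The square bracket is positive. It therefore suffices to compare the winning probabilities of the larger party.

\section{Results}

Table~\ref{table} shows the pattern in a small electorate. It reports how often two $B$-voters defeat three $A$-voters.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
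\hline
$m$ & cap $2$ & cap $3$ & $\varphi(w)=1/w$ & free & $\varphi(w)=w$ & $\varphi(w)=w^2$\\ \hline
$2$ & $0.1000$ & $0.1600$ & $0.1333$ & $0.1600$ & $0.2000$ & $0.2500$\\ \hline
$4$ & $0$ & $0.1486$ & $0.1269$ & $0.1792$ & $0.2429$ & $0.3106$\\ \hline
\end{tabular}
\caption{The probability $1-G_\varphi(3,2,m)$, rounded to four decimals.}
\label{table}
\end{table}

\subsection{Delegation with Herding}

Our main result is the following.

\begin{theorem}\label{thm:herd}
Let $\varphi$ be a nondecreasing attachment rule and let $m\ge1$.
\begin{enumerate}
\item[(i)] $G_\varphi(k,l,m)\le G(k,l,m)$ for all $k>l\ge0$. The inequality is strict if $l\ge1$, $m\ge k-l$ and $\varphi(\lceil\frac{m+k-l}{2}\rceil)\ne1$.
\item[(ii)] $P_\varphi(p,m)\le P(p,m)$ for every $F$ and $p\in(\frac12,1)$. The inequality is strict if $F$ is nondegenerate and $\varphi(\lceil\frac{m+1}{2}\rceil)\ne1$.
\end{enumerate}
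\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Two examples show that the theorem is not an instance of a general principle that concentration hurts the majority. Both have five voters, an odd total weight, and no voter who holds a majority alone. Call a pair of voters \emph{decisive} if it holds a majority of the weight. With $j$ decisive pairs, $A$ wins with probability
\[
P(p)-j\,p^2(1-p)^2(2p-1).
\]

\begin{example}\label{ex:unequal}
The weights $(3,2,2,1,1)$ have two decisive pairs. Moving a vote from the third voter to the second gives the less equal weights $(3,3,1,1,1)$, which have only one. The transfer helps the ex-ante majority for every $p\in(\frac12,1)$.
\end{example}

\begin{example}\label{ex:leader}
Let $m=8$. All delegators choose uniformly, with one exception: if the last delegator sees the weights $(4,3,3,1,1)$ in some order, she picks the heaviest voter. This leaves two decisive pairs. Picking a voter of weight $3$ would leave three, and picking a voter of weight $1$ would leave two, so a uniform choice leaves $12/5$ on average. Hence this procedure is strictly better for the ex-ante majority than free delegation, although a heavier voter is always at least as likely to be chosen as a lighter one.
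\end{example}

Thus Theorem~\ref{thm:herd} relies on the assumption that the appeal of a voter depends on her own weight alone.

\subsection{Capped Delegation}

We turn to rules that steer votes away from heavy voters. We say that a nonincreasing rule \emph{has a single step} if there are $c\ge2$ and $\eta\in[0,1)$ such that $\varphi(w)=1$ for $w<c$ and $\varphi(w)=\eta$ for $w\ge c$. A cap is the case $\eta=0$. A rule is \emph{convex} if $\varphi(w-1)+\varphi(w+1)\ge2\varphi(w)$ for all $w\ge2$.

\begin{theorem}\label{thm:avoid}
Let $\varphi$ be a nonincreasing attachment rule that is convex or has a single step, and let $m\ge1$. Then
\begin{enumerate}
\item[(i)] $G_\varphi(k,l,m)\ge G(k,l,m)$ for all $k>l\ge0$;
\item[(ii)] $P_\varphi(p,m)\ge P(p,m)$ for every $F$ and $p\in(\frac12,1)$.
\end{enumerate}
The inequalities are strict under the same conditions as in Theorem~\ref{thm:herd}.
\end{theorem}
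\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We record two special cases of the theorems.

\begin{corollary}\label{cor:cap}
$P_c(p,m)\ge P(p,m)$ for all $c\ge2$, $m\ge1$ and $p\in(\frac12,1)$. The inequality is strict if $F$ is nondegenerate and $m\ge2c-2$.
\end{corollary}

This proves Conjecture~1 of \citet{GMS}, whose remaining case $c=1$ is their Theorem~1.\footnote{Besides their Algorithm~1, they give a closed formula for the capped case, which truncates the party totals of free delegation at $ck$ and $cl$. It describes a different process, since refused votes never pass to the other party. For that formula the conjecture follows directly from the pairing in \eqref{eq:pair}: if $k>l$, truncation cannot worsen the outcome for $A$. The difficulty lies in the algorithm, where a vote refused by an $A$-voter may go to a $B$-voter.}

\begin{corollary}\label{cor:power}
Let $\varphi(w)=w^\gamma$ with $\gamma\in\mathbb R$. If $F$ is nondegenerate, $m\ge2$ and $p\in(\frac12,1)$, then $P(p,m)-P_\varphi(p,m)$ has the sign of $\gamma$.
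\end{corollary}

\subsection{Transitive Delegation}

\citet{GMS} mention transitive delegation as a second way to obtain the uniform assignment of votes. If accumulated votes are passed on together, however, the two procedures can differ. Consider the following version, which has no cycles. Delegators $1,\dots,m$ act in this order. Delegator $j$ passes all votes she holds to one individual, chosen uniformly among the voters and the delegators $j+1,\dots,m$. Let $P_{\mathrm{tr}}(p,m)$ be the probability that $A$ wins.

\begin{proposition}\label{prop:tr}
Let $F$ be nondegenerate and $p\in(\frac12,1)$. Then $P_{\mathrm{tr}}(p,m)<P(p,m)$ for every $m\ge2$, and $\lim_{m\to\infty}P_{\mathrm{tr}}(p,m)<P(p)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Herding thus arises even though nobody looks at the weights. The loss to the majority also persists as $m$ grows, whereas under free delegation it vanishes \citep[Proposition~3]{GMS}.

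\section{Unequal Prominence}

Now suppose that the delegators ignore the weights but that some voters are more prominent than others. For each $n$, fix a probability vector $\pi=(\pi_1,\dots,\pi_n)$. Each delegator independently picks voter $i$ with probability $\pi_i$. Preferences are drawn as before, so given $k$ and $l$, the $A$-voters form a uniformly random set of size $k$. Let $G^\pi(k,l,m)$ and $P^\pi(p,m)$ be the resulting winning probabilities of $A$.

\begin{theorem}\label{thm:prom}
For every $\pi$, all $k>l\ge0$ and all $m\ge1$, we have $G^\pi(k,l,m)\le G(k,l,m)$. The inequality is strict if $\pi$ is not uniform, $l\ge1$ and $m\ge\max\{2,k-l\}$. Consequently, $P^\pi(p,m)\le P(p,m)$ for every $F$ and $p\in(\frac12,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

As $m\to\infty$, the procedure becomes weighted majority voting with weights $\pi$. Theorem~\ref{thm:prom} therefore extends the optimality of equal weights \citep[Theorem~3]{GMS} to the case in which weights are built up by finitely many delegators.

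\section{Discussion and Conclusion}

Visible vote counts carry no information about preferences in our model, yet they change who wins. Every nondecreasing attachment rule weakly favors the minority relative to free delegation, and so does unequal prominence. Caps and convex nonincreasing rules weakly favor the majority. Because the comparisons hold for each pair of party sizes, they extend to any exchangeable distribution of preferences under which $(k,l)$ is at least as likely as $(l,k)$ whenever $k>l$.

We assumed equal initial weights and delegators with one vote each. Our proofs do not cover unequal stakes, or delegators whose choices reveal something about competence. One question also remains within the model.

\begin{conjecture}
Theorem~\ref{thm:avoid} holds for every nonincreasing attachment rule.
\end{conjecture}

The restriction to convex and single-step rules enters our proof only through Lemma~\ref{lem:efron}.

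\clearpage
\appendix
\section{Proofs}\label{app}

If $k>l=0$, then $A$ wins under every procedure. We therefore fix $k>l\ge1$ and put $n=k+l$ and $d=k-l$. Let $Q_\varphi(a)$ be the probability that the $A$-voters together receive at least $a$ delegated votes. Under free delegation this is $Q(a)=\Pr[\mathrm{Bin}(m,k/n)\ge a]$.

\begin{lemma}\label{lem:race}
Let $a_1=\lfloor\frac{m-d}2\rfloor+1$ and $a_2=\lceil\frac{m-d}2\rceil$. Then $a_2\le a_1\le\frac{m+1}2$ and $m+1-a_1=\lceil\frac{m+d}2\rceil$. If no vote is ever discarded, then
\[
G_\varphi(k,l,m)=\tfrac12\big(Q_\varphi(a_1)+Q_\varphi(a_2)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
If the $A$-voters receive $h$ votes, their lead is $d+2h-m$. It is positive exactly when $h\ge a_1$ and nonnegative exactly when $h\ge a_2$. The statements about $a_1$ and $a_2$ follow from their definitions and $d\ge1$.
\end{proof}

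Since $Q_\varphi(a)=1$ for $a\le0$, we only need to compare $Q_\varphi(a)$ with $Q(a)$ when
\begin{equation}\label{eq:ab}
1\le a\le b,\qquad\text{where } b:=m+1-a.
\end{equation}
Receiving at least $a$ of $m$ votes is the same as receiving $a$ votes before the other party receives $b$.

We run this race in continuous time. Only $\varphi(1),\dots,\varphi(m)$ affect the election, so we put $\lambda(h)=\varphi(\min\{h+1,m\})$ for $h\ge0$. These rates are bounded, $\lambda(0)=1$, and $\lambda(b-1)=\varphi(b)$. Let $N_1,N_2,\dots$ be independent birth processes that start at $0$ and jump from $h$ to $h+1$ at rate $\lambda(h)$. Among finitely many of them, the next jump belongs to process $i$ with probability proportional to $\lambda(N_i)$. Hence the first $m$ jumps of $n$ such processes reproduce the delegation process. Write
\[
\rho_h(t)=\Pr[N_1(t)=h],\qquad S_r(t)=\sum_{i=1}^rN_i(t),\qquad T_{r,j}=\inf\{t:S_r(t)\ge j\}.
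\]
A prime on a random variable refers to an independent copy of the whole system, which we use for the $B$-voters. If no vote is ever discarded, then
\begin{equation}\label{eq:race}
Q_\varphi(a)=\Pr[T_{k,a}<T'_{l,b}].
\end{equation}

The next two lemmas contain the two observations behind Theorem~\ref{thm:herd}.

\begin{lemma}\label{lem:speed}
If $\varphi$ is nondecreasing, then $\Pr[kT_{k,a}\le t]\le\Pr[lT_{l,a}\le t]$ for all $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
We first recall that
\begin{equation}\label{eq:tp2}
\rho_g(x)\rho_h(y)\ge\rho_h(x)\rho_g(y)\qquad\text{for } g>h \text{ and } x\ge y\ge0.
\end{equation}
To see this, start one birth process at time $0$ and an independent one at time $x-y$. Suppose that at time $x$ the first is at $h$ and the second at $g$. Jumps have size one and are almost surely not simultaneous, so the two processes coincide at some time in $[x-y,x]$. Exchange them after the first such time. By the strong Markov property this preserves their joint law, and the first process now ends at $g$ and the second at $h$. This proves \eqref{eq:tp2}.

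We now divide a total time $t$ among $k$ processes. For $0\le y\le t/k$, let $x=(t-dy)/l$, so that $x\ge y$. Put
\[
H_y=\sum_{i=1}^lN_i(x)+\sum_{i=l+1}^kN_i(y),
\]
and let $H_y^-$ be the same sum without the terms $i=1$ and $i=k$. The forward equation reads $\frac{\mathrm d}{\mathrm ds}\Pr[N_i(s)\ge h+1]=\lambda(h)\rho_h(s)$. Together with $\mathrm dx/\mathrm dy=-d/l$, it gives
\begin{align*}
\frac{\mathrm d}{\mathrm dy}\Pr[H_y\ge a]
&=-d\cdot\E\Big[\big(\lambda(N_1(x))-\lambda(N_k(y))\big)\mathbf 1\{H_y=a-1\}\Big]\\
&=-d\sum_{g>h}\big(\lambda(g)-\lambda(h)\big)\big(\rho_g(x)\rho_h(y)-\rho_h(x)\rho_g(y)\big)\\
&\hspace{5cm}\times\Pr[H_y^-=a-1-g-h].
\end{align*}
Every term of the sum is nonnegative, by \eqref{eq:tp2} and the monotonicity of $\lambda$. Comparing $y=t/k$ with $y=0$ yields $\Pr[S_k(t/k)\ge a]\le\Pr[S_l(t/l)\ge a]$, which is the claim.
\end{proof}

Let $E_1,E_2,\dots$ be independent exponential variables with mean one, and let $\Gamma_j=E_1+\dots+E_j$.

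\begin{lemma}\label{lem:gamma}
Let $\varphi$ be nondecreasing and assume \eqref{eq:ab}. The processes $N_1,\dots,N_l$ can be constructed together with a positive random variable $M$, independent of $(\Gamma_a,\Gamma_b)$, so that
\[
T_{l,a}=M\Gamma_a\qquad\text{and}\qquad T_{l,b}\le M\Gamma_b.
\]
If $a<b$ and $\varphi(b)>1$, the inequality is strict with positive probability.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Draw the sequence of states visited by $(N_1,\dots,N_l)$, independently of $E_1,E_2,\dots$. Let $r_j$ be the total rate $\sum_{i\le l}\lambda(N_i)$ just before the $j$-th jump, and let the waiting time for that jump be $E_j/r_j$. Since $\lambda$ is nondecreasing, $l=r_1\le r_2\le\cdots$. Define
\[
M=\sum_{j=1}^a\frac{E_j}{\Gamma_a}\cdot\frac1{r_j}.
\]
Then $T_{l,a}=M\Gamma_a$. The vector $(E_j/\Gamma_a)_{j\le a}$ is uniform on the simplex and independent of $\Gamma_a$. Hence $M$ is independent of $(\Gamma_a,E_{a+1},E_{a+2},\dots)$.

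As $M$ is a weighted average of $1/r_1,\dots,1/r_a$, we have $1/r_j\le M$ for all $j>a$. Therefore
\[
T_{l,b}=M\Gamma_a+\sum_{j=a+1}^b\frac{E_j}{r_j}\le M\Gamma_b.
\]
Finally, let $a<b$ and $\varphi(b)>1$. With positive probability, the first $b-1$ jumps all belong to $N_1$. On this event $r_b=l-1+\varphi(b)>r_1$. So $1/r_b<M$, and the inequality is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:herd}]
No vote is discarded, since $\varphi\ge1$. Assume \eqref{eq:ab}. Applying Lemma~\ref{lem:speed} and then Lemma~\ref{lem:gamma} to \eqref{eq:race}, we obtain
\begin{equation}\label{eq:chain}
Q_\varphi(a)\le\Pr\Big[\tfrac lk\,T_{l,a}<T'_{l,b}\Big]\le\Pr\Big[\tfrac lk\,M\Gamma_a<M'\Gamma'_b\Big]=\Pr[Z>Y],
\end{equation}
where
\[
Z=\log\frac{k\,\Gamma'_b}{l\,\Gamma_a}\qquad\text{and}\qquad Y=\log\frac M{M'}.
\]
The variables $M,M',\Gamma_a,\Gamma'_b$ are independent, and $M'$ has the law of $M$. Thus $Y$ is symmetric about $0$ and independent of $Z$. Under free delegation, the two times in \eqref{eq:race} are distributed as $\Gamma_a/k$ and $\Gamma'_b/l$, so $Q(a)=\Pr[Z>0]$.

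The density of $\Gamma'_b/\Gamma_a$ at $v>0$ is proportional to $v^{b-1}(1+v)^{-a-b}$. Hence the density $f(z)$ of $Z$ is proportional to $e^{bz}(k+le^z)^{-a-b}$. For $z\ge0$,
\[
\frac{f(z)}{f(-z)}=e^{(b-a)z}\left(\frac{ke^z+l}{k+le^z}\right)^{a+b}\ge1,
\]
because $b\ge a$ and $k>l$. It follows that
\[
\Pr[Z>0]-\Pr[Z>Y]=\frac12\,\E\int_0^{|Y|}\big(f(z)-f(-z)\big)\,\mathrm dz\ge0.
\]
So $Q_\varphi(a)\le Q(a)$, and Lemma~\ref{lem:race} gives the weak inequality in (i).

If $a<b$ and $\varphi(b)>1$, the second inequality in \eqref{eq:chain} is strict. Indeed, $T'_{l,b}<M'\Gamma'_b$ with positive probability, while $M\Gamma_a$ is independent of both and has a positive density on $(0,\infty)$. Now assume the conditions for strictness in (i), and put $b_i=m+1-a_i$. Then $a_1\ge1$ and $\varphi(b_1)>1$. If $a_1<b_1$, we get $Q_\varphi(a_1)<Q(a_1)$. If $a_1=b_1$, then $d=1$, $m$ is odd and $a_2=a_1-1$. As $\varphi(b_1)>1$ forces $b_1\ge2$, we have $1\le a_2<b_2$ and $\varphi(b_2)>1$. So $Q_\varphi(a_2)<Q(a_2)$. This proves (i).

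The weak inequality in (ii) follows from \eqref{eq:pair}. For strictness, note that $\varphi(\lceil\frac{m+1}2\rceil)\ne1$ forces $m\ge2$. Take $n\ge3$ with $F(n)>0$ and write $n=k+l$ with $k-l\in\{1,2\}$. Since $\varphi$ is monotone, this pair satisfies the conditions for strictness in (i).
\end{proof}

For Theorem~\ref{thm:avoid} we need some standard facts. A probability mass function $\mu$ on the integers is \emph{log-concave} if its support is an interval and $\mu(h)^2\ge\mu(h-1)\mu(h+1)$ for all $h$. Poisson laws are log-concave. Convolution preserves log-concavity, both on the integers and on the real line. A log-concave $\mu$ satisfies
\begin{equation}\label{eq:lc}
\mu(h_1-x_1)\,\mu(h_2-x_2)\ge\mu(h_2-x_1)\,\mu(h_1-x_2)\qquad\text{for } x_1<x_2,\ h_1<h_2.
\end{equation}
The likelihood ratio order is transitive and implies the stochastic order. Bayes' rule and \eqref{eq:lc} therefore give the following fact.
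\begin{itemize}
\item[($*$)] If $X$ and $Y$ are independent and integer-valued, and $Y$ is log-concave, then the law of $X$ given $X+Y=h$ is stochastically nondecreasing in $h$.
\end{itemize}
Here and below we condition only on values of positive probability.

Under a cap, $N_1(t)$ need not be log-concave, because mass piles up at the cap. In the next lemma we deal with this by splitting its law into two log-concave parts.

\begin{lemma}\label{lem:efron}
Let $\varphi$ be as in Theorem~\ref{thm:avoid} and let $t>0$. Then $\E[\lambda(N_1(t))\mid S_l(t)=h]$ is nonincreasing in $h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:efron}]
The sequence $\lambda$ is again nonincreasing, and it is convex or has a single step. Let $u_h$ be the convolution of the functions $e^{-\lambda(0)t},\dots,e^{-\lambda(h)t}$ on $[0,\infty)$, and let $u_{-1}=0$. For $h\ge0$, with a dot denoting the derivative in $t$,
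\[
\rho_h=\lambda(0)\cdots\lambda(h-1)\,u_h,\qquad \dot u_h=u_{h-1}-\lambda(h)u_h.
\]
Moreover, $u_h(t)>0$ for $t>0$, and $u_h(t)\sim t^h/h!$ as $t\to0$.

\emph{Convex case.} We show by induction that $D_h:=u_h^2-u_{h-1}u_{h+1}$ is positive on $(0,\infty)$. This is clear for $h=0$. For $h\ge1$,
\begin{align*}
\dot D_h={}&u_hu_{h-1}-u_{h-2}u_{h+1}-2\lambda(h)D_h\\
&+\big(\lambda(h-1)-2\lambda(h)+\lambda(h+1)\big)u_{h-1}u_{h+1}.
\end{align*}
The last term is nonnegative, and $u_{h-2}\le u_{h-1}^2/u_h$ by the induction hypothesis. Hence
\[
\dot D_h\ge\Big(\frac{u_{h-1}}{u_h}-2\lambda(h)\Big)D_h.
\]
The asymptotics of $u_h$ show that $D_h>0$ for small $t>0$. By the differential inequality, it stays positive.

The products $\lambda(0)\cdots\lambda(h-1)$ are log-concave in $h$, with interval support, because $\lambda$ is nonincreasing. So $N_1(t)$ is log-concave, and hence so is $N_2(t)+\dots+N_l(t)$. The claim follows from ($*$).

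\emph{Single step.} Let $\lambda(h)=1$ for $h<C$ and $\lambda(h)=\eta$ for $h\ge C$, where $C=c-1$. Let $\mu_-$ and $\mu_+$ be the laws of $N_1(t)$ given $N_1(t)<C$ and given $N_1(t)\ge C$, respectively. The law $\mu_-$ is a truncated Poisson law, so it is log-concave.

The law $\mu_+$ is log-concave too. If $\eta=0$, it is a point mass. Otherwise $\mu_+(h)$ is proportional to $\eta^hv_h(t)$ for $h\ge C$, where $v_h(t)=e^{\eta t}u_h(t)$. For $h>C$ we have $\dot v_{h+1}=v_h$ and $\ddot v_{h+1}=v_{h-1}$. The function $v_{h+1}$ is log-concave in $t$, since $u_{h+1}$ is a convolution of log-concave functions. Thus $\dot v_{h+1}^2\ge\ddot v_{h+1}v_{h+1}$, that is, $v_h^2\ge v_{h-1}v_{h+1}$.

Let $K$ be the number of indices $i\le l$ with $N_i(t)\ge C$, and let $\nu_j$ be the law of $S_l(t)$ given $K=j$. For $0\le j<l$,
\[
\nu_j=\mu_-*\mu\quad\text{and}\quad\nu_{j+1}=\mu_+*\mu,\qquad\text{where }\mu=\mu_+^{*j}*\mu_-^{*(l-1-j)}
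\]
is log-concave. Multiply \eqref{eq:lc} by $\mu_-(x_1)\mu_+(x_2)$ and sum over $x_1<C\le x_2$. This gives
\[
\nu_j(h_1)\,\nu_{j+1}(h_2)\ge\nu_j(h_2)\,\nu_{j+1}(h_1)\qquad\text{for }h_1<h_2.
\]
So $\nu_0,\dots,\nu_l$ increase in the likelihood ratio order. By Bayes' rule, the law of $K$ given $S_l(t)=h$ is stochastically nondecreasing in $h$. By symmetry among the voters,
\[
\E[\lambda(N_1(t))\mid S_l(t)=h]=1-\frac{1-\eta}{l}\,\E[K\mid S_l(t)=h],
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
Suppose first that $\varphi$ has a zero, that $c$ is its first zero, and that $m\ge(c-1)n$. Then every voter ends with weight $c$, so $G_\varphi(k,l,m)=1$. Also $G(k,l,m)<1$ if $m\ge d$, since the $B$-voters may receive all delegated votes. This proves (i) in that case. In all other cases no vote is discarded, and the race is almost surely decided in finite time.

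Assume \eqref{eq:ab}. We follow the rule $\varphi$ until time $t$ and finish the race with free delegation. If the parties still need $x$ and $y$ votes, where $x,y\ge0$ and $x+y\ge1$, then $A$ wins the free race with probability
\[
V(x,y)=\Pr[\mathrm{Bin}(x+y-1,k/n)\ge x].
\]
With $\tau=\min\{T_{k,a},T'_{l,b}\}$, define
\[
W(t)=\E\,V\big(a-S_k(t\wedge\tau),\,b-S'_l(t\wedge\tau)\big).
\]
Then $W(0)=Q(a)$, and $W(t)\to Q_\varphi(a)$ as $t\to\infty$. We show that $W$ is nondecreasing.

For $x,y\ge1$, let $\Delta(x,y)=V(x-1,y)-V(x,y-1)$. Writing $\Pi_\theta$ for a Poisson variable with mean $\theta$, we have
\begin{equation}\label{eq:delta}
\Delta(x,y)=\binom{x+y-2}{x-1}\frac{k^{x-1}l^{y-1}}{n^{x+y-2}}
=n\int_0^\infty\Pr[\Pi_{ks}=x-1]\Pr[\Pi_{ls}=y-1]\,\mathrm ds.
\end{equation}
Also $V(x,y)=\frac knV(x-1,y)+\frac lnV(x,y-1)$. So a vote for an $A$-voter raises $V$ by $\frac ln\Delta(x,y)$, and a vote for a $B$-voter lowers it by $\frac kn\Delta(x,y)$. By the forward equation and symmetry within each party,
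\[
\dot W(t)=\frac{kl}n\sum_{x,y\ge1}\Delta(x,y)\,\E\Big[\big(\lambda(N_1)-\lambda(N'_1)\big)\mathbf 1\{S_k=a-x,\ S'_l=b-y\}\Big].
\]
Here and below, all processes are evaluated at time $t>0$. For $s>0$, put $U=S_k+\Pi_{ks}$ and $U'=S'_l+\Pi'_{ls}$, with all four summands independent. Inserting \eqref{eq:delta} gives
\begin{equation}\label{eq:W}
\begin{split}
\dot W(t)=kl\int_0^\infty&\Pr[U=a-1]\,\Pr[U'=b-1]\\
&\times\Big(\E[\lambda(N_1)\mid U=a-1]-\beta(b-1)\Big)\,\mathrm ds,
\end{split}
\end{equation}
where $\beta(h)=\E[\lambda(N'_1)\mid U'=h]$ depends on $s$ and $t$.

By ($*$), the law of $S'_l$ given $U'=h$ is stochastically nondecreasing in $h$. Together with Lemma~\ref{lem:efron}, this shows that $\beta$ is nonincreasing. Next, $(N_1,U)$ has the law of $(N'_1,U'+R)$, where $R$ is independent of $(N'_1,U')$ and distributed as $S_d+\Pi_{ds}$. Since $R\ge0$, the value $\E[\lambda(N_1)\mid U=a-1]$ is a weighted average of $\beta(0),\dots,\beta(a-1)$. As $a\le b$, it is at least $\beta(b-1)$. Thus $\dot W\ge0$ by \eqref{eq:W}, and $Q_\varphi(a)\ge Q(a)$.

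Suppose in addition that $\varphi(b)<1$. Let $h\le b-1$ be the first index with $\lambda(h)<1$. The event $\{N'_1=h,\ U'=b-1\}$ has positive probability, so $\beta(b-1)<1=\beta(0)$. The weighted average above gives positive weight to $\beta(0)$. Hence $\dot W>0$ and $Q_\varphi(a)>Q(a)$.

Part (i) now follows from Lemma~\ref{lem:race}, where for strictness we take $a=a_1$. Part (ii) follows from \eqref{eq:pair} as in the proof of Theorem~\ref{thm:herd}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tr}]
The choices of the delegators are independent, so we may reveal them in the order $m,m-1,\dots,1$. When the choice of delegator $j$ is revealed, we know where the votes of delegators $j+1,\dots,m$ end up. Let $w_i$ be one plus the number of these votes that end with voter $i$. Exactly $w_i$ of the $n+m-j$ options of delegator $j$ lead to voter $i$. Hence the final weights have the same law as under the rule $\varphi(w)=w$. The first claim follows from Theorem~\ref{thm:herd}.

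Under this rule, the total weights of the two parties form a P\'olya urn started from $(k,l)$. The share of $A$ converges almost surely to a $\mathrm{Beta}(k,l)$ variable. So
\[
\lim_{m\to\infty}G_\varphi(k,l,m)=\Pr[\mathrm{Beta}(k,l)>\tfrac12]<1\qquad\text{for }k>l\ge1.
\]
Identity \eqref{eq:pair} also holds with $P(p)$ in place of $P(p,m)$ and $1$ in place of $G(k,l,m)$. The second claim follows from it by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prom}]
Lemma~\ref{lem:race} applies with the same proof. Assume \eqref{eq:ab} and let $\psi(x)=\Pr[\mathrm{Bin}(m,x)\ge a]$. Let $X$ be the total $\pi$-mass of a uniformly random set of $k$ voters. We must show that $\E\,\psi(X)\le\psi(k/n)$.

The derivative $\psi'(x)$ is a positive multiple of $(x(1-x))^{a-1}(1-x)^{b-a}$. It is nonincreasing on $[\frac12,1]$, and $\psi'(x)\ge\psi'(1-x)$ for $x\le\frac12$. We claim that $\psi'(z-v)\ge\psi'(z+v)$ whenever $z\ge\frac12$ and $0\le v\le1-z$. This is immediate if $z-v\ge\frac12$. Otherwise $\frac12\le1-z+v\le z+v$, and so $\psi'(z-v)\ge\psi'(1-z+v)\ge\psi'(z+v)$. Integrating over $v$ gives
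\begin{equation}\label{eq:mid}
\frac{\psi(x)+\psi(y)}2\le\psi\Big(\frac{x+y}2\Big)\qquad\text{for }x,y\in[0,1]\text{ with }x+y\ge1.
\end{equation}

Put the voters in a uniformly random order. Let $X_1$ be the mass of the first $k$ voters and $X_2$ the mass of the last $k$. Both have the law of $X$. Moreover $X_1+X_2=1+J$, where $J\ge0$ is the mass of the $d$ voters in the middle. By \eqref{eq:mid} and the concavity of $\psi$ on $[\frac12,1]$,
\[
\E\,\psi(X)\le\E\,\psi\Big(\frac{1+J}2\Big)\le\psi\Big(\frac{1+d/n}2\Big)=\psi\Big(\frac kn\Big).
\]

If $m\ge2$, then $\psi$ is strictly concave on $[\frac12,1]$. If $\pi$ is not uniform, then $J$ is not constant, because $1\le d<n$. When both hold, the second inequality is strict, and $m\ge d$ allows us to take $a=a_1$. The ex-ante statement follows from the pairing in \eqref{eq:pair}, since $G^\pi(k,l,m)+G^\pi(l,k,m)=1$.
\end{proof}

\end{document}
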